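# The Exact Price of Monotonicity in Judge-Aware Ranking without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Judge-aware Bradley–Terry–Luce leaderboards learn each judge's discrimination from the same comparisons that rank the models. We show that their efficiency conflicts with *monotonicity*, the requirement that turning a loss into a win never lowers a model. We fix the numbers of models and judges and an i.i.d. design with full support, and consider local alternatives to a tie between exactly two models. We determine the optimal asymptotic misranking probability of monotone rules, and attain it with a rule that returns a complete ranking and is monotone on every dataset. With at least four models and two judges, monotonicity is free at all such ties if and only if the judge and the two models are sampled independently. Every other design has ties at which every efficient rule, including maximum likelihood, rewards a model for forfeiting wins. If the tied models are sampled at rates within a factor $R$ against each other opponent under each judge, the worst-case factor by which monotonicity increases the sample size is exactly
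$$1+\frac{R(R-1)^2}{(R+1)\,(\sqrt{R+1}+2\sqrt R)^2}\;\sim\;\frac R9\qquad(R\to\infty).$$
This value is sharp even when judges are assigned uniformly at random.

## 1. Introduction

Large language models (LLMs) are often ranked from pairwise verdicts issued by other LLMs. Because these judges vary in quality, Xu, Tan, Wu and Zhou (2026) give each judge a discrimination parameter in the Bradley–Terry–Luce (BTL) model and estimate it without reference labels. They prove that the maximum likelihood estimator (MLE) is asymptotically normal under every full-support design. They leave a theory of highly imbalanced and limited-overlap designs open.

A leaderboard also needs a property that limit theorems do not address: a model should not fall because it won. The ordinary BTL fit has this property (Noothigattu et al., 2020). In the judge-aware model, however, a verdict is evidence about the judge as well as the model. An extra win over a weak opponent can suggest that the judge is more decisive than previously thought, which devalues the model's other wins before that judge.

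One might hope to modify the estimator so that it keeps its asymptotic precision and becomes monotone. In this paper we determine how far such an improvement can go. Our asymptotic results concern fixed numbers of models and judges, full-support designs, and parameters near a tie between exactly two models.

Our contributions are as follows: (1) We prove an information bound for all monotone ranking rules and construct one monotone rule that attains it at every such tie. (2) For at least four models and two judges, we characterize the designs under which this bound always equals the precision of the MLE, and show that under all others efficiency forces a reward for losing. (3) We compute the exact worst-case loss as a function of design imbalance. (4) We give a finite-sample example with limited overlap in which monotone rules fail although the ranking is easy to learn.

Section 2 discusses earlier work, Section 3 states the general results, Section 4 gives the example, and Section 5 concludes. Proofs are in Appendix A.

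## 2. Related Work

### 2.1 Judge Reliability in Pairwise Ranking

Judge-specific scales appear in the heterogeneous Thurstone model of Jin et al. (2020) and, for LLM judges, in Xu et al. (2026) and Qian et al. (2026). Yu et al. (2026) add low-rank disagreement between judges. These works concern estimation and inference, without a monotonicity constraint.

### 2.2 Monotonicity of Ranking Methods

Noothigattu et al. (2020) prove monotonicity of the MLE for a class of random utility models. Fageot et al. (2024) and Bareilles et al. (2025) treat generalized Bradley–Terry models. Our axiom is the ordinal form of the latter paper's fully pairwise monotonicity.

Particular estimators are known to violate monotonicity. Fageot et al. (2025) show this for linear feature models and give sufficient conditions that prevent it. Hooker et al. (2009) show that a correct answer can lower an estimated ability in multidimensional item response theory, through a related interaction with nuisance parameters. Csató (2019) proves an incompatibility between deterministic ranking axioms, and Oyarhoseini et al. (2026) and Fleisig et al. (2026) study leaderboard manipulation. We instead bound the statistical accuracy of *every* monotone rule. We know of no earlier attainable bound, design characterization or sharp constant of this kind for pairwise rankings.

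### 2.3 Statistical Tools

We use Le Cam's local asymptotic theory (van der Vaart, 1998). Tests that are monotone with respect to a cone were studied by Cohen and Sackrowitz (1998). The reading of BTL information as electrical conductance is also established (Hendrickx et al., 2020; see Doyle and Snell, 1984, for networks). Our construction uses the classical logarithmic cutoff from analysis.

## 3. Model and Method

### 3.1 Problem Setup and Model

Fix $N\ge3$ models and $K\ge2$ judges. A *cell* is a pair of models together with a judge. Each of $T$ independent records draws a cell from a known design $\pi$, where $\pi_{uvk}=\pi_{vuk}>0$. In that cell,
$$\mathbb P_\theta(u\text{ beats }v)=\sigma\big(\gamma_k(s_u-s_v)\big),\qquad \sigma(x)=(1+e^{-x})^{-1}. \tag{1}$$
Here $\theta=(s,\alpha)$, $\gamma_k=e^{\alpha_k}$, and $s$ is not constant. The law is unchanged by shifting $s$ or by trading a common scale between $s$ and $\gamma$. The normalization $\sum_u s_u=\sum_k\alpha_k=0$ removes this freedom. We use unnormalized representatives when convenient.

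A *ranking rule* maps the records, for each $T$, to a strict total order $\succ$ on the models. It may use an independent random seed.

**Definition 3.1 (Monotonicity).** A rule is *monotone* if, for every seed, dataset and model $i$, changing one loss of $i$ into a win keeps below $i$ every model that was below $i$. The opponent and judge of the changed record stay the same.

Applying the definition to the reverse change shows that the event $\{i\succ j\}$ is also preserved when a win of $j$ becomes a loss.

Call $\theta$ a *simple tie* of $(i,j)$ if $s_i=s_j$ and no other two scores coincide. For a direction $h=(\phi,a)\in\mathbb R^N\times\mathbb R^K$, put $d(h)=\phi_i-\phi_j$. When $d(h)\ne0$, let $\mathrm{err}_T(\theta,h)$ be the probability under $\theta+h/\sqrt T$ that the rule misorders $i$ and $j$.

### 3.2 Monotone Information

Orient each cell $e=(u,v,k)$ so that $i$ comes first whenever it occurs and $j$ comes second whenever it occurs. Let $\mathcal A$ be the set of cells containing $i$ or $j$. Define
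$$z_e=\gamma_k(s_u-s_v),\qquad w_e=\pi_e\sigma'(z_e),\qquad \xi_e(h)=\gamma_k\{\phi_u-\phi_v+a_k(s_u-s_v)\}.$$
Thus $\xi_e(h)$ is the derivative of the logit $z_e$ in direction $h$. With $y_+=\max(y,0)$, set
$$E(h)=\sum_e w_e\,\xi_e(h)^2,\qquad E_+(h)=\sum_{e\notin\mathcal A}w_e\,\xi_e(h)^2+\sum_{e\in\mathcal A}w_e\,(\xi_e(h))_+^2,$$
$$I(\theta)=\min_{d(h)=1}E(h),\qquad I_+(\theta)=\min_{d(h)=1}E_+(h),\qquad \Lambda(\theta)=\frac{I(\theta)}{I_+(\theta)}\ge1. \tag{2}$$
The *monotone information* $I_+$ discards cells in which the better of the two models does worse, since a monotone rule cannot count these in its favor. The ratio $\Lambda$ is unchanged by renormalizing $\theta$ or rescaling $\pi$.

The form $E$ is the Fisher information. Xu et al. (2026, Theorem 3.4 and its proof) show that the MLE, taken over a compact normalized set with the truth in its interior, is asymptotically linear with the inverse Fisher covariance. At a simple tie, $\hat s_i-\hat s_j$ therefore has asymptotic variance $1/(TI)$. Le Cam's third lemma gives
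$$\mathrm{err}_T(\theta,h)\to\Phi\big(-|d(h)|\sqrt{I(\theta)}\big)\quad\text{whenever }d(h)\neq0, \tag{3}$$
where $\Phi$ is the standard normal distribution function. We call any rule satisfying (3) *efficient at $\theta$*.

### 3.3 Asymptotic Properties

**Theorem 3.2 (Monotone information bound).** *Fix a full-support design.*

1. ***Lower bound.*** *For each simple tie $\theta$ there is $h^*$ with $d(h^*)=1$ such that every monotone rule satisfies, for all $t>0$,*
$$\liminf_{T\to\infty}\tfrac12\{\mathrm{err}_T(\theta,th^*)+\mathrm{err}_T(\theta,-th^*)\}\ge\Phi\big(-t\sqrt{I_+(\theta)}\big).$$
2. ***Attainment.*** *There is a deterministic monotone rule such that, at every simple tie of every pair and for every $h$ with $d(h)\ne0$,*
$$\mathrm{err}_T(\theta,h)\to\Phi\big(-|d(h)|\sqrt{I_+(\theta)}\big).$$
*This rule also recovers the whole ranking with probability tending to one whenever all scores are distinct.*

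The best monotone rule thus needs asymptotically $\Lambda(\theta)$ times as many comparisons as the MLE to resolve the same small gap. The difficulty in part 2 is global. The optimal weights depend on unknown parameters, and plugging in estimates can itself destroy monotonicity. The pairwise decisions must also remain transitive.

**Theorem 3.3 (Designs with no price).** *Let $N\ge4$, $K\ge2$, and let $\pi$ have full support. Then $\Lambda=1$ at every simple tie of $(i,j)$ if and only if $\pi_{iuk}/\pi_{juk}$ is constant over $u\notin\{i,j\}$ and $k$. Consequently, some monotone rule is efficient at all simple ties if and only if*
$$\pi_{uvk}=\nu_k\,\omega_u\omega_v \tag{4}$$
*for some positive weights $\nu_k$ and $\omega_u$.*

Condition (4) says that the judge and the two models are drawn independently, with the models drawn from a common distribution and redrawn if they coincide. Uniform sampling satisfies it. Random assignment of judges alone is not enough.

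**Corollary 3.4 (Profitable losses).** *Let $\theta$ be a simple tie with $\Lambda(\theta)>1$. One of the tied models, say $i$, has a cell $(i,u,k)$ with the following property. If each of its wins in that cell is independently changed to a loss with probability $t/\sqrt T$, then under $\theta$ every rule efficient at $\theta$ satisfies*
$$\mathbb P(i\succ j)\to\Phi(ct)\qquad(t\ge0),$$
*where $c>0$ depends only on $\theta$ and $\pi$.*

Forfeiting $O(\sqrt T)$ wins in expectation therefore turns an even chance into near certainty.

To measure the loss, define the *imbalance* of the pair $(i,j)$ as
$$\max_{u\notin\{i,j\},\,k}\ \max\Big\{\frac{\pi_{iuk}}{\pi_{juk}},\frac{\pi_{juk}}{\pi_{iuk}}\Big\}.$$

**Theorem 3.5 (Exact worst-case price).** *For $R\ge1$, the supremum of $\Lambda(\theta)$ over all $N$, $K$, full-support designs, and simple ties of a pair with imbalance at most $R$ is*
$$\Lambda^*(R)=1+\frac{R(R-1)^2}{(R+1)(\sqrt{R+1}+2\sqrt R)^2}.$$
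*The supremum is the same under either of the following restrictions:*

1. *$N=4$, $K=2$, $\gamma_1=\gamma_2=1$, and all scores lie in an interval of length one.*
2. *$N=6$, $K=2$, and the judge is chosen by a fair coin independently of the pair.*

For example, $\Lambda^*(2)\approx1.03$, $\Lambda^*(10)\approx1.79$ and $\Lambda^*(100)\approx11.7$. In case 1 the judges are identical, so the price comes entirely from not knowing this. If $\gamma$ is known, which amounts to imposing $a=0$ in (2), the two minima coincide for every design (Appendix A.1).

## 4. An Example with Limited Overlap

Suppose two laboratories each test their own model against public baselines $u$ and $v$, using their own judge. Judge 1 evaluates model $i$ and judge 2 evaluates model $j$. Give each of these four cells probability $(1-\eta)/4$, and spread the remaining mass $\eta\in[0,1/2]$ over the other cells. Consider two parameter values.

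| | $(s_i,s_j,s_u,s_v)$ | $(\gamma_1,\gamma_2)$ | Logits of $i$ against $u,v$ | Logits of $j$ against $u,v$ |
|---|---|---|---|---|
| $A$ | $(3,2,1,0)$ | $(1/2,2)$ | $1,\ 3/2$ | $2,\ 4$ |
| $B$ | $(2,3,1,0)$ | $(2,1/2)$ | $2,\ 4$ | $1,\ 3/2$ |

Moving from $A$ to $B$, model $i$ wins more often in both of its cells and model $j$ wins less often in both of its cells. Yet $i$ goes from being the better model to being the worse one.

**Proposition 4.1.** *For every $T$, every monotone rule satisfies*
$$\mathbb P_A(j\succ i)+\mathbb P_B(i\succ j)\ge(1-\eta)^T.$$
*Some nonmonotone rule makes this sum at most $Ce^{-cT}$, where $C,c>0$ do not depend on $\eta$.*

Monotone rules thus need order $1/\eta$ comparisons for a task that takes only a constant number without the constraint. At $\eta=0$, no monotone rule is consistent.

## 5. Conclusion and Discussion

The precision established by Xu et al. (2026) can be combined with monotonicity at all simple ties exactly under the independent designs (4), provided there are at least four models. Under any full-support design, the best monotone precision is given by the convex program in (2). Keeping the imbalance of each pair at most two limits the extra sample size to about three percent.

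The results have several limitations. They assume model (1), keep $N$ and $K$ fixed, and do not treat ties among three or more models. The optimal rule is an existence construction, and we give no rate for its convergence. We also do not claim that the MLE itself is monotone under (4).

## Impact Statement

Corollary 3.4 identifies an incentive to lose. Exploiting it as stated requires targeting a particular opponent and judge. Theorems 3.2 and 3.3 show that independent sampling allows an operator to remove the incentive with no asymptotic loss at simple ties.

## References

- Bareilles, G., Fageot, J., Hoang, L.-N., Blanchard, P., Bouaziz, W., Rouault, S., and El-Mhamdi, E.-M. (2025). On monotonicity in AI alignment. arXiv:2506.08998.
- Cohen, A. and Sackrowitz, H. B. (1998). Directional tests for one-sided alternatives in multivariate models. *Annals of Statistics* 26.
- Csató, L. (2019). An impossibility theorem for paired comparisons. *Central European Journal of Operations Research*; arXiv:1612.00186.
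- Doyle, P. G. and Snell, J. L. (1984). *Random Walks and Electric Networks*. MAA.
- Fageot, J., Blanchard, P., Bareilles, G., and Hoang, L.-N. (2025). Generalizing while preserving monotonicity in comparison-based preference learning models. arXiv:2506.08616.
- Fageot, J., Farhadkhani, S., Hoang, L.-N., and Villemaud, O. (2024). Generalized Bradley–Terry models for score estimation from paired comparisons. *AAAI*.
- Fleisig, E., Baumann, J., Hadfield-Menell, D., and Hovy, D. (2026). Leaderboard hacking: Preference-based model evaluations are vulnerable to manipulation. arXiv:2611.14769.
- Hendrickx, J., Olshevsky, A., and Saligrama, V. (2020). Minimax rate for learning from pairwise comparisons in the BTL model. *ICML*.
- Hooker, G., Finkelman, M., and Schwartzman, A. (2009). Paradoxical results in multidimensional item response theory. *Psychometrika* 74.
- Jin, T., Xu, P., Gu, Q., and Farnoud, F. (2020). Rank aggregation via heterogeneous Thurstone preference models. *AAAI*.
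- Noothigattu, R., Peters, D., and Procaccia, A. D. (2020). Axioms for learning from pairwise comparisons. *NeurIPS*.
- Oyarhoseini, H., Lin, J., and Karimi, A.-H. (2026). A unified perturbation framework for analyzing leaderboard stability and manipulation. arXiv:2605.15761.
- Qian, M., Sun, G., Gales, M. J. F., and Knill, K. M. (2026). Who can we trust? LLM-as-a-jury for comparative assessment. arXiv:2602.16610.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Xu, M., Tan, X., Wu, J., and Zhou, D. (2026). A judge-aware ranking framework for evaluating large language models without ground truth. *ICML*; arXiv:2601.21817.
- Yu, S., Wang, Y., Chen, Y., Li, G., and Du, J.-H. (2026). Heterogeneous judge-aware ranking with sensitivity, disagreement, and confidence. arXiv:2605.05073.

## Appendix A. Proofs of Main Results

### A.1 Preliminaries

Fix a simple tie of $(i,j)$. We call the remaining models *third models*.

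**Lemma A.1.** *The minimum $I_+$ is positive and is attained at some $h^*$. Put $\zeta_e=(\xi_e(h^*))_+$ on $\mathcal A$ and $\zeta_e=\xi_e(h^*)$ elsewhere. Then*
$$\sum_e w_e\zeta_e^2=I_+,\qquad \sum_e w_e\zeta_e\,\xi_e(h)=I_+\,d(h)\quad\text{for all }h. \tag{A.1}$$

*Proof.* Since $y_+^2=\min_{y'\ge0}(y+y')^2$, the number $I_+$ is the squared weighted distance from the origin to the polyhedron
$$\{\xi(h)+y':\ d(h)=1,\ y'\ge0\text{ supported on }\mathcal A\}.$$
It is therefore attained. It is positive because $\xi_{ijk}(h)=\gamma_k$ whenever $d(h)=1$. As $E_+$ is continuously differentiable, the Lagrange condition makes $\sum_e w_e\zeta_e\xi_e(h)$ a constant multiple of $d(h)$. Taking $h=h^*$ identifies the constant. ∎

**Local likelihood ratios.** Let $X_n$ be the cell of record $n$, and let $Y_n$ indicate a win by its first model. Suppose a law has design $\pi$ and logits $z_e+b_e/\sqrt T+O(1/T)$. By Taylor expansion and the central limit theorem, its log-likelihood ratio against $\mathbb P_\theta$ is
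$$S_T(b)-\tfrac12V+o_{\mathbb P_\theta}(1),\qquad S_T(b)=\frac1{\sqrt T}\sum_n b_{X_n}\{Y_n-\sigma(z_{X_n})\}\Rightarrow\mathcal N(0,V), \tag{A.2}$$
where $V=\sum_e w_eb_e^2$. Such laws are contiguous to $\mathbb P_\theta$, and their likelihood ratios are uniformly integrable. If $L^\pm$ are the ratios for shifts $\pm b$, the smallest sum of errors in testing one law against the other is
$$\mathbb E_\theta\min(L^+,L^-)\to2\Phi(-\sqrt V). \tag{A.3}$$

**Potentials.** Shift $s$ and $\phi$ so that $s_i=s_j=0$, $\phi_i=1$ and $\phi_j=0$. Define potentials and conductances by
$$\psi_{ku}=\phi_u+a_ks_u,\qquad c_{uvk}=\pi_{uvk}\,\gamma_k^2\,\sigma'\big(\gamma_k(s_u-s_v)\big).$$
Then $\psi_{ki}=1$, $\psi_{kj}=0$, and
$$E=\sum_{(u,v,k)}c_{uvk}(\psi_{ku}-\psi_{kv})^2.$$
For a third model $u$, the cells $(i,u,k)$ and $(u,j,k)$ contribute
$$c_{iuk}(1-\psi_{ku})^2+c_{juk}\psi_{ku}^2,\qquad\text{where}\quad \frac{c_{iuk}}{c_{juk}}=\frac{\pi_{iuk}}{\pi_{juk}}.$$
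The function $E_+$ takes positive parts inside these two squares and otherwise agrees with $E$.

**Lemma A.2.** *The function $E$ has a unique minimizing array $\psi$, and $\Lambda=1$ if and only if all its entries lie in $[0,1]$. With $F_{ku}=\sum_v c_{uvk}(\psi_{ku}-\psi_{kv})$, this array is characterized among potentials by*
$$\sum_kF_{ku}=0\ \text{ for each third model }u,\qquad \sum_{u\text{ third}}s_uF_{ku}=0\ \text{ for each }k. \tag{A.4}$$

*Proof.* The potentials of third models range over a linear space on which $E$ is a strictly convex quadratic. Differentiating in $\phi_u$ and $a_k$ gives (A.4).

If $I=I_+$, then $I=E(\psi)\ge E_+(\psi)\ge I_+$ forces $E(\psi)=E_+(\psi)$, so $\psi\in[0,1]$. Conversely, if $\psi\in[0,1]$, then $E$ and $E_+$ have the same value and gradient at $\psi$. Hence $\psi$ also minimizes the convex function $E_+$. ∎

If we impose $a=0$, clipping $\phi$ to $[0,1]$ cannot increase $E$. The same argument then shows that the two minima agree, as claimed for known $\gamma$.

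### A.2 Proof of Theorem 3.2

**Lower bound.** Take $h^*$ and $\zeta$ from Lemma A.1, and let $P^\pm$ be the laws under $\theta\pm th^*/\sqrt T$. Obtain $Q^\pm$ from $P^\pm$ by resetting the win probability to $\sigma(z_e)$ in every cell $e\in\mathcal A$ with $\xi_e(h^*)<0$.

For large $T$, this raises those probabilities under $P^+$ and lowers them under $P^-$. Couple the laws using the same cells, the same seed, and one uniform variable per outcome. Changing an outcome in $\mathcal A$ from 0 to 1 preserves $\{i\succ j\}$, so
$$P^+(j\succ i)+P^-(i\succ j)\ge Q^+(j\succ i)+Q^-(i\succ j).$$
The laws $Q^\pm$ have logit shifts $\pm t\zeta$. By (A.1) and (A.3), the right side is at least $2\Phi(-t\sqrt{I_+})-o(1)$.

**Attainment.** We modify the Borda count only where the data lie close to a simple tie of the model. Base points in this proof are normalized.

Let $x_{uvk}=-x_{vuk}$ be the observed win frequency minus $1/2$, with value zero for an empty cell. Let $\mu(\theta)_e=\sigma(z_e)-1/2$. Under $\theta+h/\sqrt T$,
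$$\sqrt T\,(x-\mu(\theta))\Rightarrow\mathcal N\big(D\mu(\theta)h,\ \mathrm{diag}(\sigma'(z_e)/\pi_e)\big), \tag{A.5}$$
where $(D\mu(\theta)h)_e=\sigma'(z_e)\xi_e(h)$. Write $\|\lambda\|_\theta^2=\sum_e\lambda_e^2\sigma'(z_e)/\pi_e$.

Define the Borda scores $B_u(x)=\sum_{v,k}x_{uvk}$. At $x=\mu(\theta)$ they have the same order, including ties, as $s$. For the pair $(i,j)$ we have $B_i-B_j=\beta\cdot x$, where $\beta_e\in\{1,2\}$ on $\mathcal A$ and $\beta_e=0$ elsewhere. At a tie, differentiation shows that $\beta\cdot D\mu(\theta)h$ is a positive constant times $d(h)$.

*Step 1: A retraction onto ties.* Let $M=\{\mu(\theta):s_i=s_j\}$. For $x$ in the open cube, define
$$g_{ku}=\frac1N\sum_{v\ne u}\operatorname{logit}(x_{uvk}+\tfrac12).$$
Let $\tilde s$ be $K^{-1}\sum_kg_k$ with coordinates $i$ and $j$ replaced by their average, and put $\tilde\gamma_k=\langle g_k,\tilde s\rangle/|\tilde s|^2$. On the open set $O$ where $\tilde s\neq0$ and all $\tilde\gamma_k>0$, let $\tilde\theta(x)$ be the normalized version of $(\tilde s,\log\tilde\gamma)$.

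This map is smooth and always returns a parameter with $s_i=s_j$. On $M$ we have $g_k=\gamma_ks$, so $M\subset O$ and $\tilde\theta(\mu(\theta))=\theta$. Set
$$r(x)=x-\mu(\tilde\theta(x)).$$
Then $r=0$ on $M$, and $\beta\cdot r(x)=\beta\cdot x$ on $O$.

*Step 2: Local statistics.* Fix $\varepsilon\in(0,1)$ and a simple tie $\theta$. By (A.1), the vector $\lambda_e=\pi_e\zeta_e$ satisfies $\lambda\cdot D\mu(\theta)h=I_+d(h)$ and $\|\lambda\|_\theta^2=I_+$. It is nonnegative on $\mathcal A$. Adding a small positive multiple of $\beta$ gives a vector $\lambda$ that is strictly positive on $\mathcal A$ and satisfies
$$\lambda\cdot D\mu(\theta)h=\kappa\,d(h),\qquad \kappa>(1-\varepsilon)\sqrt{I_+(\theta)}\,\|\lambda\|_\theta .$$

Put $G(x)=\lambda\cdot r(x)$. Since $D\tilde\theta$ takes values in $\{d=0\}$, we have $\nabla G(\mu(\theta))=\lambda$. Since $G$ vanishes on $M$, at every tie $\theta'$ of $(i,j)$ we have
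$$\nabla G(\mu(\theta'))\cdot D\mu(\theta')h=\kappa(\theta')\,d(h)$$
for a continuous function $\kappa(\cdot)$.

The function $I_+$ is upper semicontinuous, being an infimum of continuous functions. Hence $\mu(\theta)$ has an open neighborhood $U\subset O$ with three properties.

- (a) On $U$, the derivatives $\partial_eG$, $e\in\mathcal A$, are bounded below by a positive constant.
- (b) If $\mu(\theta')\in U\cap M$, then $\kappa(\theta')\ge(1-\varepsilon)\sqrt{I_+(\theta')}\,\|\nabla G(\mu(\theta'))\|_{\theta'}$.
- (c) On $U$, $|B_i-B_j|<|B_u-B_v|$ for every other pair $\{u,v\}$.

*Step 3: Global monotonicity.* Let $\mathcal K$ be a compact set of simple ties, and let $\mathcal K_{ij}$ be its compact subset of ties of $(i,j)$. Cover $\mu(\mathcal K_{ij})$ by finitely many neighborhoods $U_m$ from Step 2, with statistics $G_m=\lambda_m\cdot r$. Choose smooth functions $\rho_m\ge0$, compactly supported in $U_m$, such that $\sum_m\rho_m\le1$, with equality near $\mu(\mathcal K_{ij})$.

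Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For $\delta\in(0,1)$, put $\chi(y)=\chi_0(\log y/\log\delta)$ and $\chi(0)=1$. Then $\chi=1$ on $[0,\delta^2]$, $\chi=0$ on $[\delta,\infty)$, and $y|\chi'(y)|\le C/\log(1/\delta)$. Define, on the whole closed cube,
$$H_{ij}(x)=\beta\cdot x+\chi(|r(x)|)\sum_m\rho_m(x)\,(\lambda_m-\beta)\cdot r(x),$$
where each summand is zero outside $U_m$. This function is smooth. Using $\beta\cdot r=\beta\cdot x$, for $e\in\mathcal A$ we obtain
$$\partial_eH_{ij}=\Big(1-\chi\sum_m\rho_m\Big)\beta_e+\chi\sum_m\rho_m\,\partial_eG_m+\sum_m\partial_e(\chi\rho_m)\,(\lambda_m-\beta)\cdot r .$$

By (a), the first two terms together are bounded below by a positive constant independent of $\delta$. The last term is $O(\delta+1/\log(1/\delta))$, uniformly in $x$, because $\nabla\rho_m$ and $Dr$ are bounded on the compact supports. For small $\delta$, therefore, $H_{ij}$ is increasing in every coordinate in $\mathcal A$, and $|H_{ij}-\beta\cdot x|\le\varepsilon$ everywhere.

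Carry out this construction for each $i<j$. Declare $i\succ j$ if $H_{ij}\ge0$, and $j\succ i$ otherwise. These decisions are monotone. By (c), at each $x$ at most one pair departs from the Borda order with ties broken by index, and that pair is adjacent in the order. The decisions therefore form a strict total order.

*Step 4: Accuracy.* Near $\mu(\mathcal K_{ij})$ we have $H_{ij}=\sum_m\rho_mG_m$. Every $G_m$ vanishes on $M$. For $\theta\in\mathcal K_{ij}$, (A.5) and the delta method give
$$\mathbb P_{\theta+h/\sqrt T}(i\succ j)\to\Phi\big(d(h)J(\theta)\big),\qquad J(\theta)=\frac{\sum_m\rho_m\kappa_m(\theta)}{\|\sum_m\rho_m\nabla G_m\|_\theta},$$
with $\rho_m$ and $\nabla G_m$ evaluated at $\mu(\theta)$. Property (b) and the triangle inequality give $J\ge(1-\varepsilon)\sqrt{I_+}$. The lower bound gives $J\le\sqrt{I_+}$.

The same limit holds along convergent sequences $(\theta_T,h_T)$, by the triangular-array central limit theorem, and it is continuous in $(\theta,h)$. Convergence is thus uniform for $\theta\in\mathcal K_{ij}$ and bounded $h$.

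Finally, take compact sets $\mathcal K^{(n)}$ increasing to the set of all simple ties, and build the $n$th rule with $\varepsilon=1/(n+1)$. Choose increasing integers $T_n$ so that the approximation error in the last limit is at most $1/n$ whenever $T\ge T_n$, $\theta\in\mathcal K^{(n)}$ and $|h|\le n$. Use the $n$th rule for $T_n\le T<T_{n+1}$, and the Borda order for $T<T_1$.

This rule is monotone for every $T$ and has the asserted limits. Its statistics converge uniformly to the Borda differences, which proves consistency when all scores are distinct. ∎

### A.3 Proof of Theorem 3.3

For a third model $u$, put $\tau_{uk}=\pi_{iuk}/(\pi_{iuk}+\pi_{juk})$.

*Sufficiency.* If all $\tau_{uk}$ equal $\tau$, then $\phi_u=\tau$ and $a=0$ give $F_{ku}=0$ for all third models. Lemma A.2 yields $\Lambda=1$.

*Necessity.* Suppose $\Lambda=1$ at every simple tie of $(i,j)$, so the minimizing potentials always lie in $[0,1]$. Fix distinct third models $u,v$. Set $s_u=1$ and $s_v=L$, place any further third models at $L^2,2L^2,\dots$, and let $L\to\infty$. For any $\gamma$ and any judges $k,k'$,
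$$|\psi_{ku}-\psi_{k'u}|=|a_k-a_{k'}|=\frac{|\psi_{kv}-\psi_{k'v}|}{L}\le\frac1L. \tag{A.6}$$

Call a quantity *negligible* if it is at most a polynomial in $L$ times $e^{-L}$. Suppose $\gamma_k=1$. Every cell of judge $k$ containing a third model other than $u$ has score gap at least $L-1$, and hence negligible conductance. So $F_{km}$ is negligible for each third model $m\ne u$. The second equation in (A.4) then makes $F_{ku}$ negligible too. Up to a negligible term,
$$F_{ku}=\sigma'(1)(\pi_{iuk}+\pi_{juk})(\psi_{ku}-\tau_{uk}),$$
so $\psi_{ku}\to\tau_{uk}$. Taking all $\gamma_k=1$ and applying (A.6) shows that $\tau_{uk}=\tau_u$ does not depend on $k$. This holds for every third model.

Now take $\gamma_1=1/L$ and $\gamma_k=1$ for $k\ge2$. The preceding argument still applies to each $k\ge2$. By (A.6), $\psi_{1u}\to\tau_u$. By the first equation in (A.4), $F_{1u}$ and $F_{1v}$ are negligible.

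For judge 1, cells containing a model outside $\{i,j,u,v\}$ have negligible conductance. For cells within this set, $L^2$ times the conductance has a positive finite limit. Up to negligible terms,
$$F_{1u}=(c_{iu1}+c_{ju1})(\psi_{1u}-\tau_u)+c_{uv1}(\psi_{1u}-\psi_{1v}),$$
$$F_{1v}=(c_{iv1}+c_{jv1})(\psi_{1v}-\tau_v)+c_{uv1}(\psi_{1v}-\psi_{1u}).$$
Multiply both equations by $L^2$. The first gives $\psi_{1v}\to\tau_u$, and the second then gives $\tau_v=\tau_u$. This proves the claim for one pair.

*All pairs.* Suppose $r_{ij}=\pi_{iuk}/\pi_{juk}$ is constant in $(u,k)$ for every pair. For distinct $i,j,m$, using a fourth model as $u$ shows that $r_{ij}r_{jm}=r_{im}$. Also $r_{ji}=1/r_{ij}$, so $r_{ij}=\omega_i/\omega_j$ for positive weights $\omega$. The quantity $\pi_{uvk}/(\omega_u\omega_v)$ is unchanged when one member of the pair is replaced, and therefore depends only on $k$. This is (4).

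Conversely, (4) makes every such ratio constant. The assertion about monotone rules now follows from Theorem 3.2. ∎

### A.4 Proof of Corollary 3.4

Let $h^\circ$ minimize $E$ subject to $d=1$. By Lemma A.2, some potential lies outside $[0,1]$. Exchanging $i$ and $j$ replaces $\psi$ by $1-\psi$, so we may assume $\psi_{ku}>1$. Then $\xi_e(h^\circ)<0$ for $e=(i,u,k)$.

Let $L^\pm$ be the likelihood ratios of $\theta\pm h^\circ/\sqrt T$ against $\theta$, and put $S_T=S_T(\xi(h^\circ))$. By (3) and (A.3), an efficient rule asymptotically minimizes the sum of errors between these two laws. Its excess over the minimum is
$$\mathbb E_\theta\big[\,|L^+-L^-|\ \mathbf 1\{\text{the rule disagrees with the sign of }L^+-L^-\}\big],$$
which must therefore tend to zero. By (A.2), $|L^+-L^-|$ has a limit distribution with no atom at zero, and its sign agrees with that of $S_T$ with probability tending to one. Hence $\{i\succ j\}$ and $\{S_T>0\}$ differ by an event of vanishing $\mathbb P_\theta$-probability.

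Forfeiting multiplies the win probability in cell $e$ by $1-t/\sqrt T$. The resulting law is contiguous to $\mathbb P_\theta$, so the two events still agree asymptotically. Under this law,
$$S_T\Rightarrow\mathcal N\big(t\,\pi_e\sigma(z_e)|\xi_e(h^\circ)|,\ I\big).$$
The claim follows with $c=\pi_e\sigma(z_e)|\xi_e(h^\circ)|/\sqrt I$. ∎

### A.5 Proof of Theorem 3.5

Put
$$p=\frac R{R+1},\quad q=1-p,\quad \Delta=p-q,\quad b=2\sqrt p,\quad \varrho=\frac{1+bq}{1+b}\le1.$$
Using $b^2=4p$ and $1-4pq=\Delta^2$, we find
$$\frac{\varrho^2}{q}=1+\frac{R\Delta^2}{(1+b)^2}=\Lambda^*(R).$$
Abbreviate this number to $\Lambda^*$, and define
$$g(x)=p(1-x)^2+qx^2,\qquad g_+(x)=p(1-x)_+^2+qx_+^2 .$$
Note that $g(\tfrac12+w)=w^2-\Delta w+\tfrac14$.

**Upper bound.** Let $f(x)=\tfrac12+\varrho(x-\tfrac12)$. We claim that
$$g(f(x))\le\Lambda^*g_+(x)\qquad\text{for all }x\in\mathbb R. \tag{A.7}$$
Comparing coefficients, with $\varrho-q=p/(1+b)$, gives the identity
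$$\Lambda^*g(x)-g(f(x))=R\Big(\varrho\big(x-\tfrac12\big)-\frac{\Delta}{2(1+b)}\Big)^2 .$$
This proves (A.7) on $[0,1]$, where $g=g_+$.

For $x\ge1$, the function $g(f(x))/x^2$ is a convex quadratic in $1/x$. At $x=1$ it is at most $\Lambda^*q$, and as $x\to\infty$ it tends to $\varrho^2=\Lambda^*q$. This proves (A.7) for $x\ge1$.

For $x\le0$, the function $g(f(x))/(1-x)^2$ is a convex quadratic in $1/(1-x)$. At $x=0$ it is at most $\Lambda^*p$, and as $x\to-\infty$ it tends to $\varrho^2\le\Lambda^*p$. This completes the proof of (A.7).

Since $f(1-x)=1-f(x)$, inequality (A.7) also holds with the weights $p$ and $q$ exchanged in $g$ and $g_+$. When the imbalance is at most $R$, each vector $(c_{iuk},c_{juk})$ is a nonnegative combination of $(p,q)$ and $(q,p)$. So (A.7) holds with these conductances as weights.

Take potentials minimizing $E_+$ and apply $f$ to those of all third models. The new array is admissible, since it arises from $\phi_u\mapsto f(\phi_u)$ and $a\mapsto\varrho a$. Compare its contributions to $E$ with the old contributions to $E_+$:

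- Cells joining two third models are multiplied by $\varrho^2\le1$.
- The cells $(i,j,k)$ are unchanged.
- The remaining cells are multiplied by at most $\Lambda^*$, by (A.7).

Hence $I\le\Lambda^*I_+$.

**A reduced problem.** The case $R=1$ is now settled, so assume $R>1$. For $L>1$, define
$$W(m,w)=g(m+w)+g(1-m+w)+\frac b{L^2}\{g(m+Lw)+g(1-m+Lw)\},$$
and define $W_+$ in the same way from $g_+$. For fixed $w$, convexity shows that each of the two pairs of terms in $W$ is minimized at $m=1/2$. Minimizing the resulting quadratic in $w$ gives
$$\min W\to\frac12\Big(1-\frac{\Delta^2}{1+b}\Big)\qquad(L\to\infty).$$
At $w_0=\Delta/\{2(1+bq)\}\in(0,1/2)$,
$$W_+(\tfrac12,w_0)\to2\big\{(1+bq)w_0^2-\Delta w_0+\tfrac14\big\}=\frac12\Big(1-\frac{\Delta^2}{1+bq}\Big).$$
The ratio of these limits is
$$\frac{(4pq+b)(1+bq)}{q(1+b)(4p+b)}=\frac{(1+bq)^2}{q(1+b)^2}=\Lambda^*.$$
It therefore suffices, for each fixed $L$, to find instances whose price is at least $\min W/W_+(\tfrac12,w_0)$ in the limit. We may ignore the normalization of $\pi$ and $\theta$.

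**Sharpness in case 1.** Take $\gamma_1=\gamma_2=1$, $s_i=s_j=0$, $s_u=-1/L$ and $s_v=-1$. Choose $\pi$ so that
$$(c_{iu1},c_{ju1})=(p,q),\qquad(c_{iv1},c_{jv1})=\frac b{L^2}(p,q).$$
Give judge 2 the same conductances with $p$ and $q$ exchanged, and give every other cell conductance $\eta>0$. The imbalance is $R$.

The admissible potentials are exactly
$$(\psi_{1u},\psi_{2u})=(m+w,\,m-w),\qquad(\psi_{1v},\psi_{2v})=(m'+Lw,\,m'-Lw).$$
Dropping the cells of conductance $\eta$ and minimizing over $m,m'$ gives $I\ge\min W$. The choice $m=m'=1/2$, $w=w_0$ gives $I_+\le W_+(\tfrac12,w_0)+O(\eta)$. Let $\eta\to0$.

**Sharpness in case 2.** Index four third models by $o\in\{1,-1,L,-L\}$. For large $\Gamma$, take
$$s_i=s_j=0,\qquad s_o=-1+o/\Gamma,\qquad\gamma_1=\Gamma,\qquad\gamma_2=1.$$
Use the same pair weights for both judges. For $o=1,-1,L,-L$ respectively, let $(\pi_{io},\pi_{jo})$ be
$$(p,q),\qquad(q,p),\qquad\frac b{L^2}(p,q),\qquad\frac b{L^2}(q,p).$$
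Give each pair of third models weight $1/\Gamma$, and give $\{i,j\}$ weight $\Gamma^{-3}$. The imbalance is $R$. As $\Gamma\to\infty$, the conductances behave as follows:

- Judge 2's conductances between $\{i,j\}$ and third models tend to $\sigma'(1)$ times the displayed weights.
- Judge 1's conductances between $\{i,j\}$ and third models are $O(\Gamma^2e^{-\Gamma})$.
- Judge 1's conductances between third models tend to infinity.
- All remaining conductances are $O(1/\Gamma)$.

Choose $a_1=0$, $a_2=w_0\Gamma$ and $\phi_o=\tfrac12+w_0\Gamma$. Then $\psi_{1o}$ is constant in $o$ and of order $\Gamma$, while $\psi_{2o}=\tfrac12+w_0o$. Hence
$$\limsup I_+\le\sigma'(1)\,W_+(\tfrac12,w_0).$$

Taking constant potentials shows that $I$ stays bounded. At the minimizer of $E$, therefore, $\psi_{2o}$ is bounded and $\psi_{1o}-\psi_{1o'}\to0$ for all $o,o'$. The difference $\psi_{2o}-\psi_{1o}=(a_2-a_1)s_o$ is affine in $o$. Every subsequential limit of $\psi_{2o}$ thus has the form $m+wo$, and
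$$\liminf I\ge\sigma'(1)\min W.$$
In both cases, letting $L\to\infty$ completes the proof. ∎

### A.6 Proof of Proposition 4.1

With probability $(1-\eta)^T$, all records fall in the four main cells. Condition on any such sequence of cells. The outcomes under $A$ and $B$ can be coupled so that passing from $A$ to $B$ only turns losses of $i$ into wins and wins of $j$ into losses. A monotone rule therefore has $\mathbb P_A(i\succ j)\le\mathbb P_B(i\succ j)$ conditionally, and its two conditional errors sum to at least one. This proves the lower bound.

For the upper bound, the ratio of the two logits of $i$ is $(s_i-s_u)/(s_i-s_v)$. It does not involve $\gamma$, and it increases with $s_i$ when $s_i>s_u>s_v$. The same holds for $j$. Place $i$ above $j$ when its empirical ratio is larger, with an arbitrary decision if a ratio is undefined.

The true ratios are $(2/3,1/2)$ under $A$ and $(1/2,2/3)$ under $B$. By continuity, the rule is correct whenever the four empirical win frequencies lie within a fixed small distance of their true values. Each main cell has probability at least $1/8$. Hoeffding's inequality, applied to the cell counts and then to the frequencies, bounds the sum of errors by $Ce^{-cT}$ uniformly in $\eta$. ∎
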